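\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{{\sf E}}
\newcommand{\Pro}{{\sf P}}
\newcommand{\hE}{\hat{\sf E}}
\newcommand{\hP}{\hat{\sf P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}
\title[Minimax delay in fractional Brownian motion]{The minimax delay for detecting a drift in fractional Brownian motion, and when CUSUM attains it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the sequential detection of a known signal that starts at an unknown time in correlated Gaussian noise, under Lorden's \textit{original} criterion. For a general class of whitened signals we determine the minimax delay up to a vanishing amount of Kullback--Leibler information, as the period of false alarms grows. The constant term is given by a causal analogue of Pickands' constant. The CUSUM test is governed by Pickands' constant itself, and it attains the optimal expansion if and only if the whitened signal is a step. When a fractional Brownian motion with Hurst index $H$ and observed past acquires a drift $\theta(t-\tau)^a$, $H<a<H+1$, this happens only for $a=H+1/2$. If the observations start at time $0$, the minimax expansion is unchanged, but for $H\neq1/2$ the CUSUM test misses it by an explicit multiplicative factor.
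\end{abstract}

\maketitle

\section{Introduction}
A monitored system may leave its normal regime at a time that is not known in advance. The observer decides from the incoming data when to raise an alarm, and must weigh the delay after the change against the frequency of alarms before it. This can be done in the Bayesian framework of Shiryaev \cite{shiry} or in the minimax frameworks of Pollak \cite{pol} and Lorden \cite{lord}. Applications are described in \cite{niki}.

We work with Lorden's criterion, the expected delay under the worst change point and the worst history. Page's CUSUM test \cite{page} minimizes it exactly for independent and identically distributed data (Moustakides \cite{moust}, Ritov \cite{rito}) and for a Brownian motion that acquires a linear drift (Shiryaev \cite{shircus}, Beibel \cite{beib}). Moustakides \cite{moustito} treated processes of diffusion type by measuring time in units of information. Chronopoulou and Fellouris \cite{CF} extended this to all processes with continuous paths. They deduced that CUSUM is optimal in Lorden's original sense for a model built from fractional Brownian motion (fBm) and a drift with exponent $H+1/2$.

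In all these results, the log-likelihood ratio of a change at $\tau$ has the form $u_t-u_\tau$ for a single process $u$. This structure is lost when a signal is simply added to correlated noise, as in
\begin{equation}\label{model}
\xi_t=B^H_t+\theta\,\bigl((t-\tau)^+\bigr)^a .
\end{equation}
Here $B^H$ is a fBm, and $a=1$ describes a level shift in fractional Gaussian noise. The filter that whitens the noise spreads the onset of the signal over the whole future, so the post-change dynamics depend on $\tau$. Muravlev, Shiryaev and Zhitlukhin \cite{MSZ} recently gave a numerical solution of a Bayesian problem for \eqref{model} with $a=1$, and they point out that the classical detection problems remain unsolved in general for fBm. For post-change laws that depend on $\tau$ in this way, the minimax theory we know of is of first order. The closest results are those of Liang, Tartakovsky and Veeravalli \cite{LTV}, who build on Lai \cite{lai}. They show in discrete time that a CUSUM test is asymptotically optimal, with delay $(1+o(1))I^{-1}(\log\gamma)$. Here $\gamma$ is the period of false alarms and $I(r)$ is the information collected within time $r$ of the change.

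In this paper we prove, for a general class of whitened signals with $I(r)=r^{\beta+o(1)}$, $0<\beta<2$, that the minimax delay $\cD(\gamma)$ satisfies
$$I(\cD(\gamma))=\log\gamma+\log\Lambda+\frac1\beta-1+o(1).$$
The constant $\Lambda$ comes from a convex problem whose dual is the capacity of a timing channel with feedback. We construct a rule that attains this expansion and obtain the corresponding expansion for CUSUM. The two agree \textit{only} when the whitened signal is a step. Within this class, therefore, the theorem of Shiryaev and Beibel has a converse.

We then turn to \eqref{model} with $H<a<H+1$. When the past of $\xi$ is observed, the exponent $H+1/2$ found in \cite{CF} is the only one for which CUSUM attains the expansion. For a linear drift, its excess delay tends to $0$ if $H<1/2$ and to infinity if $H>1/2$. When the observations start at time $0$, the minimax delay has the same expansion, whereas CUSUM is not even first-order optimal unless $H=1/2$.

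Several of our tools are borrowed. Priors that depend on the observations are due to Ritov \cite{rito}. The choice of a window with few false alarms follows Lai \cite{lai}. The change of measure behind the false alarm rate of CUSUM is that of Siegmund and Yakir \cite{SY} and Dieker and Yakir \cite{DY}. The duality argument adapts a standard one for channel capacity \cite{kemp}. Finally, the appearance of a fBm in the likelihood of a location parameter is familiar from non-regular estimation \cite{IH}.

Section 2 contains the general result, Section 3 treats fractional Brownian motion, and Section 4 concludes.

\section{The minimax delay for a signal of general shape}
\subsection{Problem formulation}
Let $X$ be the coordinate process on the space of continuous functions on $\R$ that vanish at $0$. Let $\cF_t$ be generated by the increments of $X$ on $(-\infty,t]$, augmented by the events that are null on some finite horizon. We fix a locally square-integrable function $f$ that vanishes on $(-\infty,0]$, the \textit{signal}, and set $f_\tau:=f(\cdot-\tau)$. Under $\Pro_\infty$, $X$ is a two-sided Brownian motion. Under $\Pro_\tau$, $\tau\in\R$,
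$$dX_t=f_\tau(t)\,dt+dW^\tau_t,$$
where $W^\tau$ is a two-sided Brownian motion. In applications, $X$ is the innovation process of the observations.

A detection rule is a stopping time $T\ge0$. The increments before time $0$ can serve as a randomization. Lorden's criterion and the minimax delay are
$$\cJ[T]:=\sup_{\tau\ge0}\operatorname{esssup}\Exp_\tau[(T-\tau)^+\,|\,\cF_\tau],\qquad
\cD(\gamma):=\inf\{\cJ[T]:\Exp_\infty[T]\ge\gamma\}.$$
Throughout this section we assume the following.
\begin{itemize}
\item[(A1)] $\omega(s):=\int_\R(f_s-f_0)^2\le Cs^\alpha$ for $0\le s\le1$ and some $C,\alpha>0$.
\item[(A2)] $f$ is positive and continuously differentiable on some half-line, and $rf'(r)/f(r)\to\nu\in(-1/2,1/2)$ as $r\to\infty$.
\end{itemize}
We write
$$I(r):=\frac12\int_0^rf^2,\qquad \beta:=2\nu+1,\qquad \kappa:=\frac1\beta-1,$$
and denote by $G$ the inverse of $I$, which exists for large arguments. By (A2) and l'H\^opital's rule, $|f'(r)|\le r^{\nu-1+o(1)}$ and $rI'(r)/I(r)\to\beta$. Hence
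\begin{equation}\label{rv}
I(r)=r^{\beta+o(1)},\qquad xG''(x)/G'(x)\to\kappa,\qquad G'(x)=x^{\kappa+o(1)} .
\end{equation}

The density of $\Pro_s$ with respect to $\Pro_\infty$ on $\cF_t$ is $L_s(t)=e^{\ell_s(t)}$, where
$$\ell_s(t):=\int_{-\infty}^tf_s\,dX-\frac12\int_{-\infty}^tf_s^2 .$$
Its density with respect to $\Pro_0$ on $\cF_t$ is
$$Z_s(t):=\frac{L_s(t)}{L_0(t)}=\exp\Bigl\{\int_{-\infty}^t(f_s-f_0)\,dW^0-\frac12\int_{-\infty}^t(f_s-f_0)^2\Bigr\}.$$
By (A1), $\omega$ is finite everywhere. Thus the measures $\Pro_s$, $s\in\R$, are equivalent on the infinite horizon, with $d\Pro_s/d\Pro_0=Z_s:=Z_s(\infty)$. The Burkholder--Davis--Gundy inequality and Kolmogorov's criterion give a version of $Z_s(t)$ that is jointly continuous, including at $t=\infty$. We set $Z_U:=\sup_{s\in U}Z_s$. By Fernique's theorem, $\max_{[0,1]}|\log Z_s|$ has all exponential moments.

We will often use the shift $(\vartheta_uX)_t:=X_{u+t}-X_u$. It maps $\Pro_{\tau+u}$ to $\Pro_\tau$, and $Z_s\circ\vartheta_u=Z_{s+u}/Z_u$.

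\subsection{Main result}
The CUSUM test for this model is
$$S_b:=\inf\Bigl\{t\ge0:\max_{0\le s\le t}\ell_s(t)\ge b\Bigr\}.$$
We say that a $\Pro_0$-integrable random variable $\Psi\ge0$ \textit{covers} $[0,n]$ if
\begin{equation}\label{cover}
\Exp_\tau[\log(\Psi/Z_\tau)\,|\,\cF_\tau]\ge0\quad\text{a.s., for every }\tau\in[0,n].
\end{equation}
For example, $Z_{[0,n]}$ covers $[0,n]$. We define
$$V(n):=\inf\{\Exp_0[\Psi]:\Psi\text{ covers }[0,n]\},\qquad \cH(n):=\Exp_0[Z_{[0,n]}].$$
If $\Psi$ covers $[0,n]$ and $\Psi'$ covers $[0,n']$, then $\Psi+Z_n\,\Psi'\circ\vartheta_n$ covers $[0,n+n']$. So $V$ is increasing and subadditive, as is $\cH(\cdot)$, and we may set
$$\Lambda:=\lim_{n\to\infty}\frac{V(n)}n=\inf_{n>0}\frac{V(n)}n,\qquad
\cH:=\lim_{n\to\infty}\frac{\cH(n)}n,\qquad m:=\Exp_0[\log Z_{[0,\infty)}].$$
Here $\cH$ is the Pickands constant \cite{pick} of the process $Z$. It is the cost per unit of time of dominating every $Z_\tau$ pathwise. The constant $\Lambda$ is the cost of dominating it in logarithmic mean, given the history up to $\tau$.

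\begin{theorem}\label{MAIN}
Under {\rm(A1)} and {\rm(A2)}, the constants $\Lambda$, $\cH$ and $m$ are finite, $\Lambda$ and $\cH$ are positive, and the following hold.
\begin{itemize}
\item[(i)] As $\gamma\to\infty$, $\;I(\cD(\gamma))=\log\gamma+\log\Lambda+\kappa+o(1)$.
\item[(ii)] As $b\to\infty$, $\;\Exp_\infty[S_b]\sim e^b/\cH$ and $I(\cJ[S_b])=b-m+\kappa+o(1)$.
\item[(iii)] The constant $\Delta:=\log(\cH/\Lambda)-m$ is zero if $f$ is a.e.\ constant on $(0,\infty)$, and strictly positive otherwise.
\end{itemize}
In particular, when $\Exp_\infty[S_b]=\gamma\to\infty$,
\begin{equation}\label{regret}
\cJ[S_b]-\cD(\gamma)=(\Delta+o(1))\,G'(\log\gamma).
\end{equation}
\end{theorem}

The proof is divided into a series of lemmas. The letter $C$ denotes a constant that may change from line to line. We repeatedly use Ville's inequality: a nonnegative supermartingale ever reaches $x$ with probability at most its initial mean divided by $x$. The first lemma shows that the likelihood concentrates near the true change point.

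\begin{lemma}\label{Lloc}
For $k\in\mathbb Z$ and $0\le t\le\infty$, let $\bar Z_k(t):=\Exp_0[Z_{[k,k+1]}\,|\,\cF_t]$. Then $\bar Z_k(t)\ge\max_{k\le s\le k+1}Z_s(t)$, the process $\bar Z_k^{1/2}$ is a $\Pro_0$-supermartingale, and
$$\Exp_0\bigl[\bar Z_k(t)^{1/2}\bigr]\le Ce^{-I(|k|\wedge t)/6}.$$
\end{lemma}

\begin{proof}
The first two claims are immediate. By Bayes' rule, $\bar Z_k(t)=Z_k(t)U$, where $U=\Exp_k[Z_{[k,k+1]}/Z_k\,|\,\cF_t]$ and $\Exp_k[U^2]\le\Exp_0[Z_{[0,1]}^2]$. Let $v=\int_{-\infty}^t(f_k-f_0)^2$. Under $\Pro_k$, $\log Z_k(t)$ is normal with mean $v/2$ and variance $v$. H\"older's inequality gives
$$\Exp_0\bigl[\bar Z_k(t)^{1/2}\bigr]=\Exp_k\bigl[Z_k(t)^{-1/2}U^{1/2}\bigr]\le C\,\Exp_k\bigl[Z_k(t)^{-2/3}\bigr]^{3/4}=Ce^{-v/12}.$$
Between $0$ and $k$ one of $f_0,f_k$ vanishes, so $v\ge2I(|k|\wedge t)$.
\end{proof}

Taking $t=\infty$ and summing over $k$, we see that $Z_s\to0$ as $|s|\to\infty$, and that $Z_\R$ and $\int_\R Z_s\,ds$ have finite moments of order $1/2$. In particular, $m<\infty$.

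Next we describe the solution of the covering problem. A \textit{causal prior} $\pi$ on $[0,n]$ is a finite list of times $\tau_j\in[0,n]$ and bounded $\cF_{\tau_j}$-measurable weights $q_j\ge0$ with $\sum_j\Exp_\infty[q_j]=1$. We associate with it a probability density with respect to $\Pro_0$ and a finite number,
$$\Psi_\pi:=\sum_jq_jZ_{\tau_j},\qquad \cI(\pi):=\sum_j\Exp_{\tau_j}[q_j\log(Z_{\tau_j}/\Psi_\pi)].$$
The latter is a form of directed information \cite{massey} from the change point to the observations. Its supremum is thus a capacity with feedback.

\begin{lemma}\label{Lcov}
\begin{itemize}
\item[(a)] If \eqref{cover} holds on an event $B\in\cF_0$ of positive probability, then $V(n)\le\Exp_0[\Psi\,|\,B]$.
\item[(b)] We have $\log V(n)=\sup_\pi\cI(\pi)$. The infimum $V(n)$ is attained by a unique $\Psi^*_n$. It depends only on the increments of $X$ after time $0$, and $\Psi_n^*/V(n)$ is an $L^1(\Pro_0)$-limit of densities $\Psi_\pi$.
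\item[(c)] We have $-\Exp_0[\log\int_\R Z_s\,ds]\le\log\Lambda\le\log\cH-m$. The second inequality is an equality if $f$ is constant on $(0,\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Under each $\Pro_\tau$, $\tau\ge0$, the increments before and after $0$ are independent. The law of the former does not depend on $\tau$, and $Z_\tau$ is a function of the latter. Average $\Psi$ over the increments before $0$, conditioned on $B$. By Jensen's inequality, the result covers $[0,n]$.

(b) Let $c^*=\sup_\pi\cI(\pi)$, and let $\KL$ denote relative entropy. For every probability density $\Psi$,
\begin{equation}\label{comp}
\sum_j\Exp_{\tau_j}[q_j\log(Z_{\tau_j}/\Psi)]=\cI(\pi)+\KL(\Psi_\pi,\Psi).
\end{equation}
Applying this to a normalized cover gives $c^*\le\log V(n)$.

Choose $\pi_k$ with $\cI(\pi_k)\ge c^*-k^{-2}$. The left side of \eqref{comp} is linear in $\pi$. Hence, for $\pi'=(1-\eps)\pi_k+\eps\pi$,
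$$c^*\ge\cI(\pi')=(1-\eps)\bigl[\cI(\pi_k)+\KL(\Psi_{\pi_k},\Psi_{\pi'})\bigr]+\eps\bigl[\cI(\pi)+\KL(\Psi_\pi,\Psi_{\pi'})\bigr].$$
With $\eps=1/2$ and $\pi=\pi_l$, Pinsker's inequality shows that $\Psi_{\pi_k}$ converges in $L^1$ to a density $\Psi$. With $\eps=1/k$ and $k\to\infty$, the lower semicontinuity of $\KL$ shows that \eqref{comp} is at most $c^*$ for this $\Psi$ and every $\pi$. For priors with a single atom, this says that $e^{c^*}\Psi$ covers $[0,n]$. Thus $V(n)=e^{c^*}$, and the infimum is attained.

By \eqref{comp}, any minimizer $\Psi'$ satisfies $\KL(\Psi_{\pi_k},\Psi'/V(n))\le k^{-2}$, which gives uniqueness. The averaging in (a) then shows that the minimizer does not depend on the increments before $0$.

(c) Let $\Psi$ cover $[0,n]$ and put $\Sigma=\int_0^nZ_s\,ds$. By Jensen's inequality and \eqref{cover},
\begin{align*}
\log\frac{\Exp_0[\Psi]}n&=\log\Bigl(\frac1n\int_0^n\Exp_\tau[\Psi/\Sigma]\,d\tau\Bigr)\\
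&\ge\frac1n\int_0^n\Exp_\tau[\log(Z_\tau/\Sigma)]\,d\tau\ge-\Exp_0\Bigl[\log\int_\R Z_s\,ds\Bigr].
\end{align*}
Let $m_K:=\Exp_0[\log Z_{[0,K]}]$. The ratio $Z_{[\tau,\tau+K]}/Z_\tau$ is independent of $\cF_\tau$, so $e^{-m_K}Z_{[0,n+K]}$ covers $[0,n]$. Letting $n\to\infty$ and then $K\to\infty$ gives the second inequality.

If $f$ is constant, then $Z_s$ is $\cF_s$-measurable for $s\ge0$, and we can use Ritov's prior. For a grid $0=\tau_0<\dots<\tau_k=n$, let $z_j=\max_{i\le j}Z_{\tau_i}$, $z_{-1}=0$ and $q_j=(z_j-z_{j-1})/(Z_{\tau_j}\Exp_0[z_k])$. Then $\Psi_\pi=z_k/\Exp_0[z_k]$, and $z_k\le Z_{[\tau_j,\infty)}$ on $\{q_j>0\}$. Hence $\cI(\pi)\ge\log\Exp_0[z_k]-m$. Refining the grid, we obtain $V(n)\ge e^{-m}\cH(n)$.
\end{proof}

Condition \eqref{cover} must hold for all histories, but rare histories can be covered cheaply. For a stopping time $\sigma\ge0$, let $\Pi_{\sigma,n}:=\ind{\sigma\le n}Z_{[\sigma,\sigma+n]}$. Then $\Pi_{\sigma,n}\ge Z_\tau$ on $\{\sigma\le\tau\}$ for every $\tau\le n$, and
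\begin{equation}\label{repair}
\Exp_0[\Pi_{\sigma,n}\,|\,\cF_0]\le\cH(n)\,\Pro_\infty(\sigma\le n\,|\,\cF_0).
\end{equation}
For discrete $\sigma$, this follows by changing the measure to $\Pro_t$ on $\{\sigma=t\}$. In general, round $\sigma$ up to the grid $n2^{-j}\mathbb Z$ and apply Fatou's lemma.

We now convert information into time. For a given $\tau$, we write $\hP$ and $\hE$ for $\Pro_\tau$ and $\Exp_\tau$ conditioned on $\cF_\tau$, and we set
$$\rho_y:=\inf\{t\ge\tau:\ell_\tau(t)\ge y\},\qquad J_y:=I(\rho_y-\tau),\qquad b_\pm:=b\pm b^{1/4}.$$
We call a quantity \textit{negligible} if it is $O(b^{-k})$ for every $k$. All estimates as $b\to\infty$ are uniform in $\tau$ and in the histories under consideration.

Under $\hP$ we have $\ell_\tau(\tau+r)=I(r)+\sqrt2\,B_{I(r)}$ for a Brownian motion $B$. So $J_y$ is the first passage time of $j+\sqrt2B_j$ at level $y$. It has stationary independent increments in $y$, mean $y$ and variance $2y$. By Gaussian tail bounds, $\hP(|J_{b_\pm}-b|>b^{3/4})$ is negligible. In particular,
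\begin{equation}\label{window}
\tau+G(b/2)\le\rho_{b_-}\le\rho_{b_+}\le\tau+G(2b)
\end{equation}
outside an event of negligible probability. All moments of $J_{b_+}$ and $\rho_{b_+}-\tau$ grow polynomially in $b$. By the Cauchy--Schwarz inequality, events of negligible probability contribute negligibly to these moments.

\begin{lemma}\label{Ltime}
Suppose that, on an event in $\cF_\tau$, the stopping time $T$ satisfies $\tau\le T\le\rho_{b_+}$ and $\hP(T<\rho_{b_-})$ is negligible. Then, on this event,
$$I\bigl(\hE[T-\tau]\bigr)=\hE[\ell_\tau(T)]+\kappa+o(1).$$
\end{lemma}

\begin{proof}
Let $J=I(T-\tau)$. Wald's identity gives $\hE[J]=\hE[\ell_\tau(T)]$. Replacing $T$ by $T\vee\rho_{b_-}$ changes $\hE[J]$ and $\hE[T-\tau]$ negligibly, so we may assume that $J_{b_-}\le J\le J_{b_+}$. Then $|\hE[J]-b|\le b^{1/4}$ and $\hE[(J-J_b)^2]=O(b^{1/2})$, whence $\hE[(J-b)^2]=2b+o(b)$. By \eqref{rv}, uniformly for $|x-b|\le b^{3/4}$,
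$$G(x)=G(b)+G'(b)\Bigl[x-b+(\kappa+o(1))\frac{(x-b)^2}{2b}\Bigr].$$
Taking $x=J$ and then expectations, we get
$$\hE[T-\tau]=G(b)+G'(b)\bigl[\hE[J]-b+\kappa+o(1)\bigr].$$
By the same expansion, the right side equals $G(\hE[J]+\kappa+o(1))$.
\end{proof}

We can now construct the optimal rule. Let $\Psi\ge0$ be integrable and depend only on the increments after $0$. For every $\tau\ge0$,
$$M^\Psi_t:=L_0(t)\,\Exp_0[\Psi\,|\,\cF_t]=L_\tau(t)\,\Exp_\tau[\Psi/Z_\tau\,|\,\cF_t],\qquad t\ge0,$$
and this is a continuous $\Pro_\infty$-martingale that starts from $\Exp_0[\Psi]$. As in the Shiryaev--Roberts procedure, we add up copies of it, starting a new one every $b$ units of time:
$$R_t:=\sum_{0\le k\le t/b}M^\Psi_{t-kb}\circ\vartheta_{kb},\qquad T_b[\Psi]:=\inf\{t\ge0:R_t\ge e^b\}.$$
The process $R_t-(\lfloor t/b\rfloor+1)\Exp_0[\Psi]$ is a centered $\Pro_\infty$-martingale. Hence, for every bounded stopping time $S\ge0$,
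\begin{equation}\label{arl}
\Exp_\infty\bigl[T_b[\Psi]\wedge S\bigr]\ge\frac{be^b}{\Exp_0[\Psi]}\,\Pro_\infty(T_b[\Psi]\le S)-b .
\end{equation}
Letting $S\uparrow\infty$, we obtain $\Exp_\infty[T_b[\Psi]]\ge be^b/\Exp_0[\Psi]-b$.

\begin{lemma}\label{Lup}
Let $M^*=M^{\Psi^*_b}$, $\sigma=\inf\{t\ge0:M^*_t\ge b^2\}$, and $T_b:=T_b[\Psi]$ with
$$\Psi=\Psi_b^*+b^{-1}Z_{[0,b]}+\Pi_{\sigma,b}.$$
Then $\Exp_0[\Psi]\sim\Lambda b$, $\;\Exp_\infty[T_b]\ge(1+o(1))e^b/\Lambda$, and $I(\cJ[T_b])\le b+\kappa+o(1)$.
\end{lemma}

\begin{proof}
By Ville's inequality, $\Pro_\infty(\sigma\le b)\le V(b)/b^2$. So \eqref{repair} gives $\Exp_0[\Psi]=V(b)+O(1)$, and the first two claims follow.

To bound the delay, we keep in $R$ only the copy started last before the change. It therefore suffices to treat $T=\inf\{t\ge0:M^\Psi_t\ge e^b\}$ and $\tau\in[0,b]$. On $\{\sigma\le\tau\}$ we have $M_t^\Psi\ge L_\tau(t)$ for $t\ge\tau$. Thus $T\le\rho_b$, and Lemma \ref{Ltime} applies to $\rho_b$.

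On $\{\sigma>\tau\}$ we use $M^\Psi_t\ge M^*_t\vee b^{-1}L_\tau(t)$, which gives
$$T\le T':=\rho_{b+\log b}\wedge\inf\{t\ge\tau:M^*_t\ge e^b\}.$$
The $\hP$-martingale $M^*_t/L_\tau(t)$, $t\ge\tau$, starts below $b^2$. Hence $\hP(T'<\rho_{b_-})\le b^2e^{-b^{1/4}}$. Moreover, by continuity and Jensen's inequality,
$$b\ge\log M^*_{T'}\ge\ell_\tau(T')+\Exp_\tau[\log(\Psi^*_b/Z_\tau)\,|\,\cF_{T'}].$$
Since $\Psi_b^*$ covers $[0,b]$, we get $\hE[\ell_\tau(T')]\le b$. Lemma \ref{Ltime} completes the proof.
\end{proof}

For the converse we turn an arbitrary detection rule into a cover. The statement involves only late change points and truncated delays, which will be needed in Section 3.

\begin{lemma}\label{Llow}
Fix $x<\log\Lambda$, and let $b=\log\gamma$ and $h=G(2b)$. For all large $\gamma$, no rule with $\Exp_\infty[T]\ge\gamma$ satisfies
\begin{equation}\label{toogood}
\Exp_\tau[(T-\tau)^+\wedge h\,|\,\cF_\tau]\le G(b+x+\kappa)\quad\text{a.s., for every }\tau\ge\sqrt\gamma .
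\end{equation}
\end{lemma}

\begin{proof}
Suppose that $T$ is such a rule.

\textit{Step 1: a window with few false alarms.} Let $n=\lceil bh\rceil$ and $p=(n+h)/(\gamma-2\sqrt\gamma)$. There is $t_0\ge\sqrt\gamma$ with $\Pro_\infty(T>t_0)>0$ and $\Pro_\infty(T\le t_0+n+h\,|\,T>t_0)\le p$. Otherwise we would have $\Exp_\infty[T]\le\sqrt\gamma+(n+h)/p<\gamma$. We shift $t_0$ to the origin and, for the rest of the proof, condition all measures on $\{T>0\}\in\cF_0$. Thus $\Pro_\infty(T\le n+h)\le p$, and the inequality in \eqref{toogood} holds for all $\tau\ge0$.

\textit{Step 2: the cover.} Let $\eta=e^{-\log^2b}$, which is negligible, and let $r_0=G(8\log^2b)$. Then $\Exp_\infty[L_k(k+r_0)^{1/2}]=e^{-I(r_0)/4}=\eta^2$. Below, $k$ ranges over $\{0,\dots,n\}$. Let $\sigma$ be the first time $t\ge0$ at which
$$\Pro_\infty(T\le n+h\,|\,\cF_t)\ge bp\qquad\text{or}\qquad\max_{k\le t-r_0}L_k(t)^{1/2}\ge\eta .$$
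By Ville's inequality, $\Pro_\infty(\sigma\le n)\le1/b+(n+1)\eta\to0$.

Let $\hat k$ be the smallest maximizer of $L_k(T)$. Fix $\eps>0$ with $x+\eps<\log\Lambda$, put $c=b+x+\eps$, and define
$$\Psi=e^c\,\ind{T\le n+h}\frac{Z_{\hat k}}{L_{\hat k}(T)}+b^{-1}Z_{[0,n]}+\Pi_{\sigma,n}.$$
On $\{\hat k=k\}$ we change the measure from $\Pro_0$ to $\Pro_k$, and then to $\Pro_\infty$ on $\cF_T$. This shows that the first term has $\Pro_0$-mean $e^c\,\Pro_\infty(T\le n+h)$. Together with \eqref{repair}, for large $\gamma$,
$$\Exp_0[\Psi]\le e^cp+o(n)=(e^{x+\eps}+o(1))\,n<\Lambda n\le V(n).$$
This contradicts Lemma \ref{Lcov}(a), once we verify \eqref{cover}. On $\{\sigma\le\tau\}$ we have $\Psi\ge Z_\tau$. So we fix $\tau\in[0,n]$ and work on $\{\sigma>\tau\}$, where $T>\tau$ because $bp<1$.

\textit{Step 3: the rule neither stops early nor mislocates the change.} By a change of measure,
$$\hP(T<\rho_{b_-},\,T\le\tau+h)\le e^{b_-}\,\Pro_\infty(T\le n+h\,|\,\cF_\tau)\le e^{b_-}bp .$$
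In view of \eqref{window}, $\hP(T<\rho_{b_-})$ is negligible.

Let $t_1=\tau+G(b/2)$ and consider the $\hP$-supermartingale
$$U_t=\sum_{|k-\tau|>r_0}\bigl(L_k(t)/L_\tau(t)\bigr)^{1/2},\qquad t\ge\tau.$$
The terms with $k<\tau$ start below $\eta$. Those with $k>\tau$ have mean $\eta^2$ at time $\tau+r_0\le t_1$. Hence $\hP(\sup_{t\ge t_1}U_t\ge\eta^{1/2})\le(n+1)\eta^{1/2}$. On the other hand, $L_\tau(t)/L_{\lceil\tau\rceil}(t)$ is a $\hP$-submartingale with mean at most $e^{\omega(\lceil\tau\rceil-\tau)}\le C$. By Doob's inequality, it reaches $1/\eta$ with probability at most $C\eta$. Outside these two events, for all $t\ge t_1$, every maximizer of $L_k(t)$ lies within $r_0$ of $\tau$.

\textit{Step 4: verification of \eqref{cover}.} Let $T'=T\wedge\rho_{c+\log b}$. By \eqref{toogood} and \eqref{window}, $\hE[T'-\tau]$ is at most $G(b+x+\kappa)$ plus a negligible term. Lemma \ref{Ltime} gives $\hE[\ell_\tau(T')]\le b+x+o(1)$.

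Let $A=\{T=T',\ t_1\le T\le\tau+h,\ |\hat k-\tau|\le r_0\}\in\cF_T$. On $A$, the first term of $\Psi$ gives
$$\log\frac{\Psi}{Z_\tau}\ge c-\ell_\tau(T')+\int_T^\infty(f_{\hat k}-f_\tau)\,dW^\tau-\frac12\int_T^\infty(f_{\hat k}-f_\tau)^2 .$$
The stochastic integral is centered given $\cF_T$. The last integral is at most
$$r_0^2\int_{G(b/2)-r_0}^\infty f'(r)^2\,dr\le b^{(2\nu-1)/\beta+o(1)}\longrightarrow0.$$
Outside $A$ we use $\log(\Psi/Z_\tau)\ge-\log b$. On $\{T'<T\}$ this bound equals $c-\ell_\tau(T')$. The remaining event $\{T=T'\}\setminus A$ has negligible probability by Step 3 and \eqref{window}, and $\hE[\ell_\tau(T')^2]=O(b^2)$. Therefore, for large $\gamma$,
$$\hE[\log(\Psi/Z_\tau)]\ge c-\hE[\ell_\tau(T')]-o(1)\ge\eps-o(1)>0,$$
as required.
\end{proof}

We turn to the operating characteristics of the CUSUM test.

\begin{lemma}\label{Lcus}
As $b\to\infty$, $\;I(\cJ[S_b])=b-m+\kappa+o(1)$ and $\Exp_\infty[S_b]\sim e^b/\cH$.
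\end{lemma}

\begin{proof}
\textit{Step 1: the delay.} Since $S_b\le\tau+S_b\circ\vartheta_\tau$, we have $\cJ[S_b]=\Exp_0[S_b]$. Let $\Xi_t=\log\max_{0\le s\le t}Z_s(t)\ge0$, so that $b=\ell_0(S_b)+\Xi_{S_b}$. By Lemma \ref{Lloc} and Ville's inequality,
$$\Pro_0\Bigl(\sup_{t\ge k}\bar Z_k(t)\ge e^x\Bigr)\le Ce^{-x/2}e^{-I(k)/6},\qquad k\ge0.$$
Summing over $k$ gives $\Pro_0(\sup_t\Xi_t>x)\le Ce^{-x/2}$. With $x=0$, the Borel--Cantelli lemma shows that the maximum in $\Xi_t$ is attained in a random bounded set that does not depend on $t$. By joint continuity, $\Xi_t\to\log Z_{[0,\infty)}$ almost surely. Dominated convergence now gives $\Exp_0[\ell_0(S_b)]=b-m+o(1)$. Moreover, $S_b\le\rho_b$, and $S_b<\rho_{b_-}$ forces $\Xi_{S_b}>b^{1/4}$. So Lemma \ref{Ltime} with $\tau=0$ proves the first claim.

\textit{Step 2: a lower bound on $\Exp_\infty[S_b]$.} For $\Psi=Z_{[0,b]}$ we have $R_t\ge\max_{0\le s\le t}L_s(t)$. Hence $S_b\ge T_b[\Psi]$, and $\Exp_\infty[S_b]\ge be^b/\cH(b)-b\sim e^b/\cH$.

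\textit{Step 3: a formula for $\cH$.} Let $g=Z_\R/\int_\R Z_s\,ds$. We show that $\cH=\Exp_0[g]$, which for fBm is Theorem 1 of \cite{DY}. For integer $n$, put $g_n=Z_{[0,n]}/\int_0^nZ_s\,ds$. Then $\cH(n)/n=\int_0^1\Exp_{un}[g_n]\,du$. For each $u\in(0,1)$, the law of $g_n$ under $\Pro_{un}$ converges to that of $g$ under $\Pro_0$. Uniform integrability follows from
\begin{align*}
\int_0^1\Exp_{un}[g_n^2]\,du&=\frac1n\Exp_0\Bigl[\frac{Z_{[0,n]}^2}{\int_0^nZ_s\,ds}\Bigr]\\
&\le\frac1n\sum_{k=0}^{n-1}\Exp_0\Bigl[\frac{Z_{[k,k+1]}^2}{\int_k^{k+1}Z_s\,ds}\Bigr]=\Exp_0\Bigl[\frac{Z_{[0,1]}^2}{\int_0^1Z_s\,ds}\Bigr]<\infty.
\end{align*}

\textit{Step 4: an upper bound on $\Exp_\infty[S_b]$.} Let $h=G(2b)$, $n=\lceil bh\rceil$ and $p=\Pro_\infty(S_b\le n+h)$. Restarting the test every $n+h$ units of time shows that $\Exp_\infty[S_b]\le(n+h)/p$. So it suffices to prove that $\liminf e^bp/n\ge\Exp_0[g]$. A change of measure gives
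$$\frac{e^bp}n=\int_0^1\Exp_{un}\Bigl[\ind{S_b\le n+h}\frac{\max_{0\le s\le S_b}L_s(S_b)}{\int_0^nL_s(S_b)\,ds}\Bigr]du .$$
Fix $u\in(0,1)$, and let $\tau=un$ and $r=G(b/2)$. Ville's inequality for $M^\Psi$ with $\Psi=Z_{[0,n+h]}$ gives $p\le\cH(n+h)e^{-b}$. Consequently
$$\Pro_\tau(S_b\le\tau+r)\le\Pro_\tau(\ell_\tau(\tau+r)>3b/4)+e^{3b/4}p\to0.$$
Since $S_b\le\rho_b$, we have $\tau+r<S_b\le n+h$ with $\Pro_\tau$-probability tending to one. On this event, after shifting $\tau$ to the origin, the ratio above is at least
$$\inf_{t\ge r}\ \frac{\max_{|s|\le K}Z_s(t)}{\int_{-K}^KZ_s(t)\,ds+\sum_{K\le|k|\le n}\bar Z_k(t)}$$
for any fixed integer $K$ and all large $b$. By Lemma \ref{Lloc} and Ville's inequality, the sum exceeds $\eps^2$ for some $t\ge r$ with probability at most
$$C\eps^{-1}\Bigl(\sum_{k\ge K}e^{-I(k)/6}+ne^{-b/12}\Bigr).$$
Also, $Z_s(t)\to Z_s$ uniformly on $[-K,K]$. Let $b\to\infty$, then $K\to\infty$, then $\eps\to0$. The lower limit of the integrand at $u$ is seen to be at least $\Exp_0[g]$, and Fatou's lemma completes the proof.
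\end{proof}

It remains to show that the maximal likelihood is a wasteful cover unless $f$ is a step. The idea is the following. If $f$ is not a step, observations made after two candidate change points still affect their comparison. As a function of these observations, the maximal likelihood has a corner where the two candidates tie. A perturbation of width $\eps$ and height $\eta$ at the corner saves a cost of order $\eta\eps^2$, but changes \eqref{cover} only by $O(\eta\eps^3)$.

\begin{lemma}\label{Lstrict}
If $f$ is not a.e.\ constant on $(0,\infty)$, then $\Lambda<\cH e^{-m}$.
\end{lemma}

\begin{proof}
\textit{Step 1: a Gaussian coordinate in the future.} The function $f_1-f_0$ does not vanish a.e.\ on $(1,\infty)$. Otherwise $f$ would be periodic on $(0,\infty)$, and hence constant, because $f'\to0$. Being square-integrable, $f_1-f_0$ is therefore not constant on $(1,\infty)$. So there is a continuous $\psi$ with compact support in $(1,\infty)$, $\int\psi=0$ and $\int\psi^2=1$, such that
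$$\mu(s):=\int\psi\,(f_s-f_0)$$
satisfies $\mu(1)>0=\mu(0)$. The function $\mu$ is continuous. It is bounded, since $\int\psi=0$ and $f'\to0$. Choose disjoint closed intervals $U_0,U_1\subset(-1,2)$, centered at $0$ and $1$, so short that
$$t_*:=\max U_1<\min\operatorname{supp}\psi,\qquad\delta:=\min_{U_1}\mu-\max_{U_0}\mu>0,$$
and put $U=U_0\cup U_1$. For a constant $x_1$ to be chosen, let
$$N=\int\psi\,dW^0-x_1,\qquad Y_s=\log Z_s-\mu(s)N.$$
The variable $N$ is uncorrelated with $Y$ and with the increments of $X$ before $t_*$. Hence, under every $\Pro_\tau$, it is independent of $(Y,\cF_{t_*})$. Its density $p_\tau$ is normal, with variance $1$ and mean $\mu(\tau)-x_1$, which is bounded in $\tau$.

\textit{Step 2: near ties have positive probability.} Let $\cO$ be the set of continuous functions $y$ that tend to $-\infty$ at $\pm\infty$ and satisfy
$$\Bigl|\max_{U_0}y-\max_{U_1}y\Bigr|<\delta,\qquad\min_{i=0,1}\max_{U_i}y>\sup_{\R\setminus U}y+1+4\|\mu\|_\infty .$$
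This set is open for the uniform distance and invariant under addition of constants. We claim that $\Pro_0(\log Z\in\cO)>0$.

Choose a continuous $\varphi$ with compact support such that $F(s):=\int\varphi\,(f_s-f_{s+1})$ is not identically zero. Since $f_0-f_1\in L^2$, we have $F\in C_0(\R)\cap L^2$. As $F$ vanishes on a half-line, its Fourier transform is the boundary value of a nonzero function in a Hardy space, and is therefore nonzero a.e. It follows that no nonzero finite signed measure annihilates all translates of $F$. So these translates span a dense subspace of $C_0(\R)$.

Now $F(s)=\int(\varphi-\varphi(\cdot+1))f_s$. Thus, up to a constant, every element of this subspace can be added to $\log Z$ by a Cameron--Martin shift of $X$, and such shifts preserve null sets. Almost every path of $\log Z$ can be moved into $\cO$ by adding two bumps supported in $U_0$ and $U_1$. It can therefore also be moved into $\cO$ by one of a fixed countable family of such shifts. This proves the claim. By Fubini's theorem, we can choose $x_1$ so that $E:=\{Y\in\cO\}$ has positive probability.

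\textit{Step 3: the corner.} Let $y_i(x)=\max_{U_i}(Y+x\mu)$ and $\bar y=y_0\vee y_1$. These functions are convex, and every slope of $y_1$ exceeds every slope of $y_0$ by at least $\delta$. On $E$, the function $y_1-y_0$ has a unique zero $x_0\in(-1,1)$, where $\bar y'$ jumps by at least $\delta$. On $A:=E\cap\{|N|\le2\}$,
\begin{equation}\label{margin}
\log Z_\R=\bar y(N)\ge1+\log Z_{\R\setminus U}.
\end{equation}
Fix a smooth $\chi\ge0$ supported in $(-1,1)$, with $\chi(0)>0$ and $|\chi''|\le1$. For $0<\eps<1$, let
$$\phi=\mathbf 1_E\,\chi''\bigl((N-x_0)/\eps\bigr),$$
so that $|\phi|\le\mathbf 1_A$. For $\tau\le t_*$, two integrations by parts give
\begin{align*}
\bigl|\Exp_\tau[\phi\,|\,Y,\cF_\tau]\bigr|&=\mathbf 1_E\,\eps^2\Bigl|\int\chi\bigl((x-x_0)/\eps\bigr)p_\tau''(x)\,dx\Bigr|\\
&\le C\eps^3\,\mathbf 1_E\int_{-2}^2p_\tau(x)\,dx,
\end{align*}
where $C$ does not depend on $\tau$ or $\eps$. Hence
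\begin{equation}\label{small}
\bigl|\Exp_\tau[\phi\,|\,\cF_\tau]\bigr|\le C\eps^3\,\Pro_\tau(A\,|\,\cF_\tau),\qquad\tau\le t_*.
\end{equation}
On the other hand, since $(\log p_0)''=-1$, we have on $E$ the inequality between measures
$$(e^{\bar y}p_0)''(dx)\ge e^{\bar y(x)}p_0(x)\,\bigl(\delta\,\mathrm{Dirac}_{x_0}(dx)-dx\bigr).$$
By \eqref{margin} and the same integrations by parts,
\begin{equation}\label{gain}
\Exp_0[Z_\R\,\phi]=\eps^2\,\Exp_0\Bigl[\mathbf 1_E\int\chi\bigl((x-x_0)/\eps\bigr)(e^{\bar y}p_0)''(dx)\Bigr]\ge c_0\eps^2-C\eps^3.
\end{equation}
Here $c_0=\delta\chi(0)\,\Exp_0[\mathbf 1_Ee^{\bar y(x_0)}p_0(x_0)]>0$, and we used that $\exp(\max_UY)$ is integrable.

\textit{Step 4: a cheaper cover.} Let $n=3k$, and for $0\le j<k$ put $\phi_j=\phi\circ\vartheta_{3j}$ and $A_j=\vartheta_{3j}^{-1}A$. On $A_j$, all maximizers of $Z$ lie in $U+3j$. So the events $A_j$ are disjoint, and $\Phi=\sum_j\phi_j$ satisfies $|\Phi|\le1$. For $0<\eta<1$ and $K>0$, let
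$$\Psi=Z_{[-1,n+K]}\,e^{-\eta\Phi}.$$
For $\tau\in[0,n]$, \eqref{margin} gives
$$\log\frac\Psi{Z_\tau}\ge\log\frac{Z_{[\tau,\tau+K]}}{Z_\tau}+\sum_{j:\,3j+t_*<\tau}(\mathbf 1_{A_j}-\eta\phi_j)-\eta\sum_{j:\,3j+t_*\ge\tau}\phi_j .$$
The first sum is nonnegative. By \eqref{small} and disjointness, the second has $\hP$-mean at most $C\eps^3$. Hence $e^{-m_K+C\eta\eps^3}\Psi$ covers $[0,n]$.

We have $e^{-\eta\Phi}\le1-\eta\Phi+\eta^2$, and $Z_{[-1,n+K]}=Z_\R$ on each $A_j$. Also $\Exp_0[Z_\R\phi_j]=\Exp_0[Z_\R\phi]$, by a change of measure to $\Pro_{3j}$. So \eqref{gain} yields
$$\Exp_0[\Psi]\le(1+\eta^2)\,\cH(n+K+1)-\eta k\,(c_0\eps^2-C\eps^3).$$
Take $\eta=\eps^3$, divide by $n$, and let $k\to\infty$ and then $K\to\infty$. We obtain
$$\Lambda\le e^{-m}\bigl(\cH-c_0\eps^5/3+O(\eps^6)\bigr),$$
which is less than $\cH e^{-m}$ for small $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MAIN}]
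The claims about the constants follow from Lemmas \ref{Lloc} and \ref{Lcov}(c). Fix $\eps>0$ and let $b=\log(\Lambda\gamma)+\eps$. For large $\gamma$, the rule of Lemma \ref{Lup} satisfies the false alarm constraint, which gives the upper bound in (i). Lemma \ref{Llow} gives the lower bound. Part (ii) is Lemma \ref{Lcus}, and part (iii) follows from Lemmas \ref{Lcov}(c) and \ref{Lstrict}. Finally, (i) and (ii) show that $I(\cJ[S_b])-I(\cD(\gamma))\to\Delta$, and \eqref{regret} follows from \eqref{rv}.
\end{proof}

\subsection{The case of Gauss--Markov noise}
The theorem already has content for noise with short memory. Suppose that we observe $d\xi_t=(\theta\ind{t>\tau}+U_t)\,dt+dB_t$ on $\R$, with $\theta>0$. Here $U$ is the stationary solution of $dU_t=-\lambda_0U_t\,dt+\varsigma\,dB'_t$, with $\lambda_0,\varsigma>0$, and $B,B'$ are independent Brownian motions. Put $\lambda_1=(\lambda_0^2+\varsigma^2)^{1/2}$ and $q=\lambda_0/\lambda_1$. The innovations of the steady-state Kalman filter carry the signal
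$$f(r)=\theta\bigl(q+(1-q)e^{-\lambda_1r}\bigr),\qquad r>0,$$
which satisfies (A1) and (A2) with $\nu=0$. Theorem \ref{MAIN} gives
$$\cD(\gamma)=\frac2{\theta^2q^2}\Bigl(\log(\Lambda\gamma)-\frac{\theta^2(1-q)(1+3q)}{4\lambda_1}\Bigr)+o(1),$$
and the excess delay of CUSUM converges to $2\Delta/(\theta q)^2>0$.

\section{The case of fractional Brownian motion}
We now consider model \eqref{model} with $\theta>0$, $0<H<1$ and $H<a<H+1$. This range includes the linear drift for every $H$. We put
$$p=\tfrac12-H,\qquad\nu=a-H-\tfrac12,\qquad\beta=2(a-H),\qquad C_H^2=\Gamma(2H+1)\sin(\pi H).$$

\subsection{The innovations of fBm: a brief review}
A fBm is a centered continuous Gaussian process with $B_0^H=0$ and $\Exp[(B^H_t-B^H_s)^2]=|t-s|^{2H}$. We need two known representations.

First, on the whole line,
\begin{equation}\label{mvn}
B^H_t=\frac{C_H}{\Gamma(H+1/2)}\int_\R\bigl[(t-s)_+^{H-1/2}-(-s)_+^{H-1/2}\bigr]\,dW_s
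\end{equation}
for a Brownian motion $W$ \cite{MVN}. For every $t$, the increments of $B^H$ and of $W$ on $(-\infty,t]$ generate the same completed $\sigma$-algebra \cite{PT}.

Second, if $\xi$ is a fBm on $[0,\infty)$, then
\begin{equation}\label{molchan}
X_t=\frac1{C_H\Gamma(1+p)}\int_0^ts^{-p}\,d\zeta_s,\qquad\text{where}\quad\zeta_t=\int_0^t(s(t-s))^p\,d\xi_s,
\end{equation}
is a standard Brownian motion with the same filtration as $\xi$ \cite{NVV}. If $\xi$ is given a deterministic drift whose image under \eqref{molchan} has a locally square-integrable derivative, then the new law is locally equivalent to the old one, with the Girsanov density of $X$ (see \cite{NVV} and \cite[Section 3]{CF}).

\subsection{The case of an observed past}
Suppose first that $\xi$ is observed on the whole line, as for a system that has been running for a long time. By \eqref{mvn} and a Beta integral, the drift in \eqref{model} amounts to adding $f_\tau(t)\,dt$ to $dW_t$, where
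$$f(r)=w_0\,r^\nu\quad(r>0),\qquad w_0=\frac{\theta\,\Gamma(a+1)}{C_H\,\Gamma(a+p)}.$$
We are thus in the setting of Section 2, with $I(r)=w_0^2r^\beta/(2\beta)$. Formula \eqref{mvn} with $\beta/2$ in place of $H$ gives
$$\omega(s)=2|\lambda s|^\beta,\qquad\text{where}\quad 2\lambda^\beta=\Bigl(\frac{\theta\,\Gamma(a+1)}{C_H\,C_{\beta/2}}\Bigr)^2 .$$
So (A1) and (A2) hold, and $\log Z_{s/\lambda}$ has the law of the process $\sqrt2B^{\beta/2}_s-|s|^\beta$. After rescaling time by $\lambda$, the signal depends only on $\beta$. Hence $\Lambda=\lambda\Lambda_\beta$, $\cH=\lambda\cH_\beta$ and $\Delta=\Delta_\beta$, where $\Lambda_\beta$ and $\Delta_\beta$ depend only on $\beta$, and $\cH_\beta$ is the classical Pickands constant. Theorem \ref{MAIN} now reads as follows.

\begin{corollary}\label{coro}
If the past is observed, then
\begin{equation}\label{fbmexp}
\cD(\gamma)=\Bigl[\frac{2\beta}{w_0^2}\Bigl(\log(\lambda\gamma)+\log\Lambda_\beta+\frac1\beta-1+o(1)\Bigr)\Bigr]^{1/\beta}.
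\end{equation}
The CUSUM test satisfies $\Exp_\infty[S_b]\sim e^b/(\lambda\cH_\beta)$. When $\Exp_\infty[S_b]=\gamma\to\infty$,
$$\cJ[S_b]-\cD(\gamma)=\frac{\Delta_\beta+o(1)}\beta\Bigl(\frac{2\beta}{w_0^2}\Bigr)^{1/\beta}(\log\gamma)^{1/\beta-1},$$
and $\Delta_\beta>0$ if and only if $a\ne H+1/2$.
\end{corollary}

For a linear drift and $H\ne1/2$, the excess delay of CUSUM therefore has exact order $(\log\gamma)^{(2H-1)/(2-2H)}$. It vanishes in the limit when the increments are negatively correlated, and it is unbounded under long-range dependence.

\subsection{The case of observations that start at time zero}
Suppose now that only $\xi_t$, $t\ge0$, is observed, as in \cite{CF,MSZ}. We mark the objects of this model with a tilde. Thus $\tilde\cD(\gamma)$ is the minimax delay, and $\tilde S_b$ is the CUSUM test built from the exact likelihood ratios $\tilde L_s(t)=e^{\tilde\ell_s(t)}$. An early change is now harder to see, because there is little history from which to predict the noise.

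\begin{theorem}\label{main2}
The minimax delay $\tilde\cD(\gamma)$ also has the expansion \eqref{fbmexp}. However, when $\Exp_\infty[\tilde S_b]=\gamma\to\infty$,
$$\frac{\tilde\cJ[\tilde S_b]}{\tilde\cD(\gamma)}\longrightarrow\Bigl(\frac{\Gamma(a)\,\Gamma(a+1-2H)}{\Gamma(a+1/2-H)^2}\Bigr)^{1/(a-H)},$$
and this limit exceeds $1$ for every $H\ne1/2$.
\end{theorem}

\begin{proof}
\textit{Step 1: comparison of the two models.} After a change at $\tau$, the process $X$ in \eqref{molchan} has drift
$$\tilde f_\tau(t)=\frac{\theta a\,t^{-p}}{C_H\Gamma(1+p)}\,\frac d{dt}\int_\tau^t(s(t-s))^p(s-\tau)^{a-1}\,ds,\qquad t>\tau .$$
Substituting $t=\tau+r$ and $s=\tau+rx$, we find $\tilde f_\tau(\tau+r)=r^\nu w(r/(\tau+r))$, where
$$w(y)=\frac{\theta a}{C_H\Gamma(1+p)}\int_0^1(1-y+yx)^p\Bigl[a+p+\frac{p\,yx}{1-y+yx}\Bigr](1-x)^px^{a-1}\,dx .$$
Since $a+p>0$ and $a+2p>0$, the function $w$ is positive and continuous on $[0,1]$, and smooth on $[0,1)$. Beta integrals give
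\begin{equation}\label{ratio}
w(0)=w_0,\qquad\frac{w(0)}{w(1)}=\frac{\Gamma(a)\Gamma(a+2p)}{\Gamma(a+p)^2}.
\end{equation}
For $1\le r\le\tau$, it follows that $\int_\tau^{\tau+r}(\tilde f_\tau-f_\tau)^2\le Cr^4/\tau^2$. A rule $T$ that is a function of $(X_t)_{t\ge0}$ can be used in either model, with the same law when there is no change. By Pinsker's inequality,
\begin{equation}\label{tv}
\bigl|\tilde\Exp_\tau[(T-\tau)^+\wedge r\,|\,\tilde\cF_\tau]-\Exp_\tau[(T-\tau)^+\wedge r\,|\,\cF_\tau]\bigr|\le Cr^3/\tau .
\end{equation}
For $r=G(2\log\gamma)$ and $\tau\ge\sqrt\gamma$ the right side is negligible. So Lemma \ref{Llow} gives the lower bound in \eqref{fbmexp} for $\tilde\cD(\gamma)$.

\textit{Step 2: the upper bound.} We supplement the rule $T_b$ of Lemma \ref{Lup} with two Shewhart charts. The chart with parameters $(r,z)$ stops at the first time $jr$, $j\ge1$, at which $X_{jr}-X_{(j-1)r}\ge z\sqrt r$. The first complete block after $\tau$ ends by time $\tau+2r$. Since $\min w>0$, its increment has mean at least $c_1r^{\beta/2}\sqrt r$ for some $c_1>0$. If $c_1r^{\beta/2}\ge2z$, the chart therefore stops by time $\tau+2r$ with probability at least $1-e^{-z^2/2}$, whatever the history. For large $b$, this applies to
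$$(r_1,z_1)=(b^{1/(2\beta)},b^{1/8})\qquad\text{and}\qquad(r_2,z_2)=(b^{4/\beta},b).$$
Let $\tau_0=br_2^3$, and switch the first chart off after time $\tau_0+2r_1$. Let $S$ be the minimum of $e^{2b}$ and the alarm times of the two charts, and put $T=T_b\wedge S$.

By a union bound, $\Pro_\infty(S<e^{2b})\to0$. If $\Pro_\infty(T=e^{2b})\ge1/b$, then $\Exp_\infty[T]\ge e^{2b}/b$. Otherwise $\Pro_\infty(T_b\le S)\ge1-o(1)$, and we use \eqref{arl}. In both cases, $\Exp_\infty[T]\ge(1+o(1))e^b/\Lambda$.

Because of the second chart, truncating the delay at $2r_2$ changes its conditional mean by at most $e^{2b-b^2/2}$. For $\tau\le\tau_0$, the first chart then bounds this mean by $2r_1+o(1)=o(G(b))$. For $\tau>\tau_0$, \eqref{tv} bounds it by $\cJ[T_b]+O(1/b)$, and $1/b=o(G'(b))$. Thus $I(\tilde\cJ[T])\le b+\kappa+o(1)$, which proves \eqref{fbmexp} for $\tilde\cD(\gamma)$.

\textit{Step 3: the CUSUM test.} We now realize both models through the same process $\xi$, so that $\tilde\cF_t\subset\cF_t$. Relative entropy decreases when observations are discarded. This gives $\int(\tilde f_s-\tilde f_{s'})^2\le\omega(s-s')$, so $\tilde L_s(t)$ has a jointly continuous version. Discarding the observations before $\tau$, and using the stationarity of the increments, it also gives
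$$\frac12\int_\tau^{\tau+r}\tilde f_\tau^2\ge\frac12\int_0^r\tilde f_0^2=\frac{w(1)^2}{2\beta}\,r^\beta=:\tilde I(r).$$
The test stops no later than the first passage of $\tilde\ell_\tau$ at $b$. Hence $\tilde\cJ[\tilde S_b]\le(1+o(1))\tilde I^{-1}(b)$.

For large $b$, this passage occurs within time $r=\tilde I^{-1}(2b)$ of $\tau$ with $\tilde\Pro_\tau$-probability at least $1/2$. Its $\Pro_\infty$-probability is then at least $e^{-b}/2$. Applying this with $\tau=0,r,2r,\dots$ yields $\Exp_\infty[\tilde S_b]\le2re^b$.

For $s,u\in[0,t]$ we have $\tilde L_s(u)\le\Exp_\infty[\max_{0\le s'\le t}L_{s'}(t)\,|\,\tilde\cF_u]$. The right side is a martingale in $u$ with mean at most $\cH(t)$. Hence
$$\Pro_\infty(\tilde S_b\le t)\le\cH(t)e^{-b}\le C(1+t)e^{-b}.$$
The last two bounds show that $b\sim\log\gamma$. Furthermore, for $0<\eps<1/2$ and $t=\tilde I^{-1}((1-2\eps)b)$,
$$\tilde\Pro_0(\tilde S_b\le t)\le\tilde\Pro_0\bigl(\tilde\ell_0(t)>(1-\eps)b\bigr)+e^{-\eps b}\cH(t)\to0.$$
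Therefore $\tilde\cJ[\tilde S_b]\sim\tilde I^{-1}(\log\gamma)$, and the ratio in the theorem converges to $(w(0)/w(1))^{2/\beta}$. The claim follows from \eqref{ratio} and the strict log-convexity of $\Gamma$.
\end{proof}

For a linear drift and $H=3/4$, the limit is about $1.94$. The loss arises because a constant threshold is too high for early changes. Step 2 shows that a rule can be made much more sensitive during an initial period at almost no cost in false alarms.

Theorem \ref{main2} does not conflict with \cite{CF}. There the log-likelihood ratio of a change at $\tau$ is $u_t-u_\tau$, which corresponds to the innovation drift $\tilde f_0(t)\ind{t>\tau}$. For $H\neq1/2$ and $\tau>0$, this differs from the drift $\tilde f_\tau(t)$ produced by \eqref{model}.

\section{Conclusions}
We determined Lorden's minimax delay, up to $o(1)$ on the information scale, for signals whose whitened form satisfies (A1) and (A2). The constant term is the logarithm of a causal version of Pickands' constant. The CUSUM test attains this expansion exactly when the whitened signal is a step, which is the case where it was already known to be optimal.

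For a fBm that acquires a drift with exponent $a\in(H,H+1)$, the expansion is the same whether or not the past is observed. With an observed past, CUSUM attains it only for $a=H+1/2$. Without one, CUSUM loses a constant factor for every $H\ne1/2$.

The results are asymptotic in $\gamma$. The constant $\Lambda$ and the optimal statistic are characterized through Lemma \ref{Lcov}, and we do not have them in closed form for a general signal. Random drifts, such as that of the fractional Ornstein--Uhlenbeck process, and exponents outside $(H,H+1)$ are not covered.

\end{document}
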